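\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title[The cost of ignoring the treatment model]{The minimax cost of ignoring the treatment model in sparse Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what is lost in treatment effect inference when the prior on the outcome regression ignores the treatment. The setting is a Gaussian linear model with $n$ observations, $J\ge n$ independent standard normal covariates, and outcome and treatment coefficient vectors of bounded norm with at most $k\ge2$ non-zero entries. Measured through the posterior density at the true effect, the best worst-case accuracy of any such prior is of order
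\[
\min\Big\{1,\sqrt{\tfrac kn\log\big(1+\tfrac J{nk}\big)}\Big\}.
\]
The prior on the covariate effects and the error variance is arbitrary, and may depend on the covariates. Hence the parametric rate is available only if $J=O(n)$, and sparsity brings no gain once $k\ge J/n$. A prior that uses the treatment attains $n^{-1/2}$ whenever $k\log J\le\sqrt n$. The displayed rate is also the minimax diameter of uniformly valid highest posterior density sets from priors that ignore the treatment. This holds up to constants if $J/(nk)$ exceeds an iterated logarithm of $n$, and up to such a logarithm otherwise. The latter lower bound extends to convex penalized estimators whose tuning uses neither outcome nor treatment.
\end{abstract}

\maketitle

\section{Introduction}

We study inference on the effect $\alpha$ of a treatment $d\in\R^n$ on an outcome $y\in\R^n$, when there are $J\ge n$ potential adjustment covariates, collected in a matrix $X$. The data follow
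\begin{equation}\label{eq:model}
y=\alpha d+X\beta+\varepsilon,\qquad d=Xw+\eta,
\end{equation}
where $\beta$ and $w$ have at most $k$ non-zero entries. Covariate $j$ is a confounder if $\beta_j$ and $w_j$ are both non-zero.

Shrinkage applied to the outcome equation alone can bias inference on $\alpha$, because it drops confounders that have a small $\beta_j$ and a large $w_j$. \citet{Hahn} call this regularization-induced confounding. The usual remedies bring in the treatment equation. Double selection \citep{Belloni} adjusts for the covariates that predict $d$, and Bayesian adjustment for confounding \citep{Wang} raises their prior inclusion probabilities. Both can inflate the variance, by including covariates that affect only the treatment. \citet{CIL} therefore let the inclusion probabilities depend on features of the treatment regression, to a degree that is learned from the data.

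Their simulations show standard model averaging doing well without confounding, and badly when $\beta$ is proportional to $w$. Such evidence concerns particular priors. A better prior on $(\alpha,\beta)$, perhaps hierarchical, tailored to $\alpha$ and adapted to $X$, might make the treatment features unnecessary. We ask how much these features are worth against the best prior that does without them.

Our main contribution is a sharp answer, for independent Gaussian covariates and errors and coefficient vectors of bounded norm. Call a prior \emph{blind} if it may depend on $X$ but not on $d$ or $y$. We measure accuracy by the \emph{resolution}, a typical value of the reciprocal posterior density at the true $\alpha$, in the worst case over the parameters. Theorem~\ref{thm:res} shows that, for $2\le k\le J$, the best resolution of a blind prior is of order
\begin{equation}\label{eq:rate}
\rho(J)=\min\Big\{1,\ \sqrt{\frac kn\log\Big(1+\frac J{nk}\Big)}\Big\}.
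\end{equation}
This has three consequences.
\begin{enumerate}
\item A blind prior can reach resolution $O(n^{-1/2})$ if and only if $J=O(n)$, even for $k=2$.
\item If $k\ge J/n$, the rate is $\min\{1,\sqrt J/n\}$, as if there were no sparsity at all.
\item If $J\ge(nk)^{1+c}$ for a fixed $c>0$, the rate is $\min\{1,\sqrt{k\log J/n}\}$. This is the usual LASSO rate for the entire coefficient vector \citep{BRT}.
\end{enumerate}
In contrast, a prior that uses $d$ has resolution $O(n^{-1/2})$ whenever $k\log J\le\sqrt n$. For $J=n^2$ and $k=\lfloor\sqrt n/\log J\rfloor$, the comparison is between $n^{-1/4}$ and $n^{-1/2}$.

Theorem~\ref{thm:sets} gives a lower bound in probability, with $J$ divided by an iterated logarithm of $n$ of any fixed order. It covers highest posterior density (HPD) sets, sets obtained by thresholding Bayes factors or profile penalized likelihoods, and convex penalized estimators, provided that neither the prior nor the penalty uses $(d,y)$.

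The closest precedent is the argument of \citet{RR}, developed by \citet{CODA}. In their sampling model a known propensity score allows root-$n$ estimation, and without smoothness no procedure that ignores it is uniformly consistent. Our setting has no such outside information. The vector $w$ is unknown to everyone, and the obstruction comes from the form of the posterior. \citet{CODA} also show that one prior cannot serve all linear functionals in a white noise model, whereas we allow the prior to be designed for the single target $\alpha$. \citet{Linero} shows that common ignorable priors concentrate on negligible selection bias, and computes the resulting bias of ridge regression; see also \citet{DL} and \citet{Ritov}. \citet{Yang} obtains posterior normality for one coefficient when its column is nearly orthogonal to the others, which rules out strong confounding. \citet{CM} give lower bounds over convex penalties, for the error in the whole vector. We are not aware of an earlier minimax rate over all blind priors in \eqref{eq:model}.

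Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:priors} constructs a blind prior that attains \eqref{eq:rate}, and a prior that improves on it by using the treatment. Section~\ref{sec:minimax} states the two theorems and outlines their proofs, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the supplementary material.

\section{Framework}\label{sec:frame}

\subsection{Model}

In \eqref{eq:model}, all entries of $X$, $\eta$ and $\varepsilon$ are independent standard normal. We assume $2\le n\le J$ and $2\le k\le J$, and the parameter space is
\[
\Theta=\{(\alpha,\beta,w):\ |\alpha|\le1,\ \ \norm\beta,\norm w\le2,\ \ |\beta|_0,|w|_0\le k\},
\]
where $\norm\cdot$ is the Euclidean or operator norm and $|\cdot|_0$ counts non-zero entries. The data are $D=(X,d,y)$, the columns of $X$ are $x_j$, and $\rho=\rho(J)$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. The residual at a candidate effect $a$ is
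\[
r_a=y-ad.
\]

\subsection{Blind priors}

The analyst uses the likelihood $y\sim\N(\alpha d+X\beta,\phi I)$, and is free to fix the dispersion at its true value $\phi=1$.

\begin{defn}
A prior $\Pi$ on $(\alpha,\beta,\phi)$ is blind if it depends on the data only through $X$.
\end{defn}

A blind prior may use $n$, $J$, $k$ and the law of $X$, and may contain any hierarchy of hyper-priors. Every joint prior under which $(\alpha,\beta,\phi)$ is independent of $w$ yields a blind prior. We assume that $\alpha$ has a prior density $p(a\mid X)$. If the prior also has an atom at $\alpha=0$, our results apply to the posterior given $\alpha\ne0$.

The posterior density of $\alpha$ is
\begin{equation}\label{eq:post}
\pi(a\mid D)=\frac{M(a,r_a,X)}{\int M(a',r_{a'},X)\,da'},
\end{equation}
where $M(a,r,X)=p(a\mid X)\int\N(r;X\beta,\phi I)\,\Pi(d\beta,d\phi\mid a,X)$. Our lower bounds use nothing about $M$ except its arguments.

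\begin{defn}
A residual criterion is a function $a\mapsto M(a,r_a,X)$, with $M$ measurable and real-valued. A residual posterior is a density of the form \eqref{eq:post} with $M\ge0$.
\end{defn}

Tempered posteriors and posteriors based on non-Gaussian errors are residual posteriors, if the prior is blind. A profile objective
\begin{equation}\label{eq:pen}
M(a,r,X)=-\inf_\beta\{\mathrm{loss}(r-X\beta)+\mathrm{pen}(a,\beta,X)\}
\end{equation}
is a residual criterion. It is finite and concave in $a$ when the loss and the penalty are finite, non-negative and convex.

\subsection{Resolution}

\begin{defn}
The resolution of a data-dependent density $\pi$ is
\[
\res(\pi)=\inf\Big\{h>0:\ \sup_\Theta\E\log\Big(1+\frac1{h\,\pi(\alpha\mid D)}\Big)\le1\Big\},
\]
where $\alpha$ is the true effect.
\end{defn}

This is a truncated logarithmic score, expressed as a length. It penalizes a posterior for being diffuse, and also for being concentrated in the wrong place. If $\pi$ is $\N(\hat\alpha,s^2)$ and $\sup_\Theta\E(\hat\alpha-\alpha)^4\lesssim s^4$, then $\res(\pi)$ is of order $s$.

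We also use the $95\%$ HPD set $\{a:\pi(a\mid D)\ge u\}$, where $u$ is the largest level at which this set has posterior probability at least $0.95$.

\section{Prior constructions}\label{sec:priors}

\subsection{A rate-optimal blind prior}

The true effect minimizes the variance of $r_a$ that is left unexplained by $X$. We build a prior whose negative log marginal likelihood is nearly proportional to an estimate of that variance. Let $\tau^2=2\max\{0,\log(J/(nk))\}$, and set
\begin{equation}\label{eq:Q}
Q(r)=\frac{\norm r^2}2-\frac{\norm r^2}n\sum_{j=1}^Jg\Big(\frac{\ip{x_j}r}{\norm r}\Big),\qquad
g(z)=\frac{(|z|-\tau)_+^2-\E(|Z|-\tau)_+^2}2,
\end{equation}
with $Z\sim\N(0,1)$. For $\tau=0$ this is a moment estimate like that of \citet{Dicker}. The thresholding follows the idea of \citet{CCT}, but at a different level.

Let $s=A\rho$, where $A$ is a large universal constant. The case of interest is $s\le1$. We take $\alpha$ uniform on $[-1,1]$, fix $\phi$ at a small value $\phi_0(X)$, and set $\beta=X^\top(XX^\top)^{-1}\mu$, where $\mu\in\R^n$ is independent of $\alpha$ with density
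\begin{equation}\label{eq:prior}
p(\mu\mid X)\propto\exp\{-Q(\mu)/(ns^2)-\phi_0\norm\mu^3\}.
\end{equation}

\begin{prop}\label{prop:blind}
There are a universal constant $C$ and a proper blind prior such that $\res(\pi)\le C\rho$. Moreover, at every point of $\Theta$, with probability at least $0.95$ the $95\%$ HPD set contains $\alpha$ and has diameter at most $C\rho$.
\end{prop}

This prior serves to show that \eqref{eq:rate} is sharp, and we do not propose it for practice. When $J\le nk$, the small dispersion can be traded for impropriety. In that case $Q(r)/(ns^2)=r^\top Br/2$ for a symmetric matrix $B\preceq I/2$. With $\phi=1$, the improper density $\exp\{-\mu^\top B(I-B)^{-1}\mu/2\}$ has marginal likelihood exactly proportional to $\exp(-r^\top Br/2)$, so the same proof applies.

\subsection{A prior that uses the treatment}

Let $\hat S$ be the set of $k$ covariates that best fits $d$ by least squares. We put a flat prior on $\alpha$ and on the coefficients in $\hat S$, and add to $\beta$ a $k$-sparse vector drawn uniformly from a fine grid. This is the forced inclusion of \citet{Wang} and \citet{Belloni}. The next result is what their work leads one to expect, and we prove it so that both kinds of prior are compared under the same criterion.

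\begin{prop}\label{prop:aware}
If $k\log J\le\sqrt n$, there is an improper prior depending on $(X,d)$, with $\phi=1$, whose posterior satisfies $\res(\pi)\lesssim n^{-1/2}$.
\end{prop}

\section{Minimax analysis}\label{sec:minimax}

Both theorems are non-asymptotic, and hold under the assumptions of Section~\ref{sec:frame}.

\begin{thm}\label{thm:res}
There is a universal $c>0$ such that every residual posterior satisfies $\res(\pi)\ge c\rho(J)$. Consequently, with $C$ as in Proposition~\ref{prop:blind},
\[
c\,\rho(J)\le\inf_{\Pi\ \mathrm{blind}}\res(\pi)\le C\rho(J).
\]
\end{thm}

The resolution is defined by an expectation, so in principle it could be driven by rare data sets. The second theorem shows that failure has constant probability. Let $L_\nu$ be the $\nu$-fold iterate of $x\mapsto\log(e+x)$, with $L_0(x)=x$.

\begin{thm}\label{thm:sets}
Fix $\nu\ge1$ and let $\omega=L_\nu(n)$. There is $c_\nu>0$, depending only on $\nu$, such that the following hold for every residual criterion.
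\begin{enumerate}
\item[(i)] At some point of $\Theta$, with probability at least $1/5$, every set of the form $\{a:M(a,r_a,X)\ge u\}$ that contains $\alpha$ has diameter at least $c_\nu\rho(J/\omega)$.
\item[(ii)] Suppose that the criterion is almost surely concave in $a$, with a unique maximizer $\hat\alpha$. Then
\[
\sup_\Theta P\big(|\hat\alpha-\alpha|\ge c_\nu\rho(J/\omega)\big)\ge1/5.
\]
\end{enumerate}
\end{thm}

In (i) the level $u$ may depend on the data in any way, so recalibrating the credibility level does not help. We always have $\rho(J/\omega)\ge\rho(J)/\sqrt\omega$, and $\rho(J/\omega)\ge\rho(J)/\sqrt2$ if $J\ge nk\omega^2$. In the latter range, (i) and Proposition~\ref{prop:blind} determine the minimax diameter of valid HPD sets up to constants. Part (ii) applies to \eqref{eq:pen}. If $J/(n\omega)\to\infty$, no choice of convex loss and penalty makes $\hat\alpha$ uniformly root-$n$ consistent.

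We outline the proofs. A residual criterion compares two effects $a$ and $a'$ by comparing $F(r_a)$ with $G(r_{a'})$, for two functions $F$ and $G$. The pair $(r_a,r_{a'})$ determines $d$, and so can reveal which covariates drive the treatment. Each residual on its own need not.

For Theorem~\ref{thm:res}, we construct mixtures of parameters, with effects spread over $[-\delta,\delta]$, under which each residual is close in total variation to a Gaussian law that does not depend on the true effect. By Gaussian isoperimetry, any central level lies between $F(r_a)$ and $G(r_{a'})$ with probability at least of order $\delta$. If the total variation distance is a small multiple of $\delta$, a fixed share of these crossings must favor the false effect. The relevant condition is therefore $\chi^2\lesssim\delta^2$, rather than the condition $\chi^2\lesssim1$ of a testing problem. This is why $J/(nk)$ appears in \eqref{eq:rate}.

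For Theorem~\ref{thm:sets} we take $\beta$ proportional to $w$, as in the full confounding design of \citet{CIL}. We show that an inner product of bounded vector-valued functions, one of each residual, barely changes in mean when $Xw$ is replaced by an unobserved Gaussian confounder. Under that replacement the two residuals are exchangeable. We then show that such an inner product can certify most comparisons between two correlated Gaussian vectors, under any ordering of $\R^n$. The factor $\omega$ is the cost of this last step.

\section{Discussion}\label{sec:disc}

In model \eqref{eq:model}, when $J/n\to\infty$ and $k\log J\le\sqrt n$, letting the prior depend on the treatment improves the attainable rate, and no choice of shrinkage or hyper-prior can replace it. This supports the use of treatment features by \citet{CIL}. We have not shown that their particular empirical Bayes prior attains $n^{-1/2}$ uniformly.

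Our lower bounds concern posterior densities, their level sets, and maximizers of concave criteria. They make no claim about posterior means or equal-tailed intervals. They cover hyper-parameters that are integrated out, but not those plugged in after cross-validation or marginal likelihood maximization. Two natural questions remain: whether $\omega$ can be removed from Theorem~\ref{thm:sets}, and what replaces \eqref{eq:rate} for correlated covariates or binary treatments.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Symbols introduced in each section below are local to that section.

\section{Proof of Proposition \ref{prop:blind}}

If $s>1$ then $\rho$ is of order one. Take $\alpha\sim\N(0,1)$, $\beta=0$ and a large fixed $\phi$. As $\phi\to\infty$, the Gaussian posterior tends to $\N(0,1)$ in probability and its log density at $\alpha$ converges in $L^1$, uniformly over $\Theta$. Both claims follow, since $|\alpha|\le1$. From now on $s\le1$, so that $n\rho^2=k\log(1+J/(nk))\ge\log2$.

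\subsection{Auxiliary result}

For $|t|\le2$, let $r=r_{\alpha-t}=X\beta+\varepsilon+td$ and $q(t)=Q(r)$. We prove that, uniformly in $t$ and over $\Theta$,
\begin{equation}\label{eq:deriv}
q'(t)=n\{t+\Delta(t)\},\qquad(\E\Delta(t)^4)^{1/4}\lesssim\rho.
\end{equation}
Let $S$ be the union of the supports of $\beta$ and $w$. If $J\le nk$, then $\tau=0$ and $Q$ depends on $X$ only through $XX^\top$. By rotation invariance we may then assume that $|S|\le2$. In either case,
\begin{equation}\label{eq:sizes}
|S|(1+\tau^2)\lesssim n\rho^2,\qquad Je^{-\tau^2/2}\lesssim n^2\rho^2.
\end{equation}
All moments of $\norm r$, $\norm d$ and $\norm{X_S}$ are $O(\sqrt n)$. Put $z_j=\ip{x_j}r/\norm r$, and let $d^\perp$ be the component of $d$ orthogonal to $r$. Then $q'(t)=\ip rd-n^{-1}\sum_jT_j$, where
\[
T_j=\frac{d}{dt}\{\norm r^2g(z_j)\}=2\ip rd\,g(z_j)+\norm r\,g'(z_j)\ip{x_j}{d^\perp}.
\]

Consider first $j\notin S$. Given $(r,d)$, the variables $z_j$ and $\ip{x_j}{d^\perp}$ are independent centered normals, and $z_j$ has unit variance. So the $T_j$ are conditionally i.i.d.\ and centered, with $m$-th moments $O(\norm r^m\norm d^me^{-\tau^2/2})$ for $m=2,4$. Expanding the fourth power and using \eqref{eq:sizes}, $n^{-1}\sum_{j\notin S}T_j$ has $L^4$ norm $O(n\rho)$.

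For $j\in S$, write $g(z)=z^2/2-\psi(z)$, where $|\psi'|\le\tau$ and $0\le\psi(z)\le\tau|z|+1/2$. This gives
\[
|T_j-\ip{x_j}r\ip{x_j}d|\le\norm r\norm d+3\tau\norm d\,|\ip{x_j}r|+\tau\norm r\,|\ip{x_j}d|.
\]
The sum of these errors over $S$, divided by $n$, is at most $(|S|+4\tau\sqrt{|S|}\,\norm{X_S})\norm r\norm d/n$. Its $L^4$ norm is $O(n\rho)$, by \eqref{eq:sizes}.

What remains of $q'(t)$ is $r^\top(I-X_SX_S^\top/n)d$. With $\theta=(\beta+tw)_S$, $e=\varepsilon+t\eta$ and $G=I-X_S^\top X_S/n$, it equals
\[
\theta^\top X_S^\top X_SGw_S+e^\top X_SGw_S+\eta^\top X_SG\theta+\ip e\eta-\ip{X_S^\top e}{X_S^\top\eta}/n.
\]
All moments of $\norm G$ are $O(\sqrt{|S|/n})=O(\rho)$, so the first three terms are $O(n\rho)$ in $L^4$. The fourth is $nt+O(\sqrt n)$ and the fifth is $O(|S|)$. This proves \eqref{eq:deriv}.

Now let $V=\int_{-2}^2(|\Delta(u)|-|u|/2)_+\,du$. By \eqref{eq:deriv} the integrand has mean $O(\min\{\rho,\rho^4/|u|^3\})$. Hence, for all $|t|\le2$,
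\begin{equation}\label{eq:quad}
|q(t)-q(0)-nt^2/2|\le n(t^2/4+V),\qquad\E V\lesssim\rho^2.
\end{equation}

\subsection{Proof of the proposition}

Under \eqref{eq:prior}, the marginal likelihood is proportional to
\[
m(r)=\E_W\exp\{-Q(r+\sqrt{\phi_0}W)/(ns^2)-\phi_0\norm{r+\sqrt{\phi_0}W}^3\},\qquad W\sim\N(0,I).
\]
The function $Q$ is continuously differentiable and homogeneous of degree two. So, for $\phi_0\le1$ and some finite $K(X)$,
\[
|Q(r+\sqrt{\phi_0}W)-Q(r)|\le K(X)\sqrt{\phi_0}\,(\norm r^2+\norm W^2).
\]
Bound $m$ from above by dropping the cubic term, and from below by Jensen's inequality. For $\phi_0(X)$ small enough, this yields
\[
|\log m(r)+Q(r)/(ns^2)|\le A^{-2}n^{-3/2}(1+\norm r^3)\quad\text{for all }r.
\]
Let $\ell(t)=\log\pi(\alpha-t\mid D)-\log\pi(\alpha\mid D)$ for $|\alpha-t|\le1$. By \eqref{eq:quad}, there is $Y\ge0$ with
\[
-\frac{3t^2}{4s^2}-Y\le\ell(t)\le-\frac{t^2}{4s^2}+Y,\qquad\E Y\lesssim A^{-2}.
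\]
Choose $A$ so that $\E Y\le10^{-5}$. Then $1/\pi(\alpha\mid D)=\int e^{\ell}\le he^Y$ with $h=2\sqrt\pi s$. Since $\E\log(1+e^Y)\le\log2+\E Y\le1$, we obtain $\res(\pi)\le h$.

With probability at least $0.99$ we have $Y\le10^{-3}$. On this event $\int e^\ell\ge s/e$. The set $\{\ell>0\}$ lies in $\{|t|<2s\sqrt Y\}$, so its posterior probability is below $0.35$, and the HPD set must contain $\alpha$. Also, $\{|t|\le6s\}$ has posterior probability above $0.95$, and $\ell\ge-27-Y$ there. The HPD set therefore lies in $\{|t|\le11s\}$. \qed

\section{Proof of Proposition \ref{prop:aware}}

Let $\RSS(T)$ be the residual sum of squares of $d$ on $X_T$, and let $\tilde d$ be the residual of $d$ on $X_{\hat S}$. For a large universal $K$, let $\mathcal A$ be the event that $\max_j\norm{x_j}\le J^2$, that $\norm{\tilde d}^2\ge n/2$, and that
\begin{equation}\label{eq:rss}
\RSS(\hat S)-\RSS(T)\le Kk\log J\le n/4\quad\text{for all }T\supset\hat S\text{ with }|T|\le3k.
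\end{equation}
Let $U$ be the largest squared norm of the projection of $\eta$ on at most $4k$ columns of $X$. Then $\RSS(\hat S)\le\norm\eta^2$, and $\RSS(T)\ge\norm\eta^2-U$ whenever $|T|\le3k$. A union bound gives $P(U>Kk\log J)\le1/J$. Since $k\log J\le\sqrt n$, we get $P(\mathcal A^c)\lesssim1/n$.

The event $\mathcal A$ depends only on $(X,d)$. Off $\mathcal A$, take $\alpha$ uniform on $[-1,1]$, a flat prior on $n$ of the coefficients, and zero for the rest. The posterior of $\alpha$ is then uniform.

On $\mathcal A$, choose a set $\mathcal G$ of $k$-sparse vectors, with $\log|\mathcal G|\lesssim k\log J$, such that each admissible $\beta$ has some $b\in\mathcal G$ with $\norm{X(\beta-b)}\le1$. The prior draws $b$ uniformly from $\mathcal G$, adds a flat vector supported on $\hat S$, and is flat in $\alpha$. Let $v_b=X(\beta-b)$, and let $H$ project onto the orthogonal complement of $d$ and $X_{\hat S}$. The posterior of $\alpha$ is
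\[
\sum_bp_b\,\N\Big(\alpha+\frac{\ip{\tilde d}{v_b+\varepsilon}}{\norm{\tilde d}^2},\frac1{\norm{\tilde d}^2}\Big),\qquad p_b\propto e^{-E_b},\quad E_b=\tfrac12\norm{Hv_b}^2+\ip{Hv_b}\varepsilon.
\]
Put $\xi=\max_b|\ip{Hv_b}\varepsilon|/\norm{Hv_b}$, with $0/0=0$, so that $\E\xi^4\lesssim(k\log J)^2$. The usual bound for exponential weights, $\sum_bp_bE_b\le\min_bE_b+\log|\mathcal G|$, gives
\[
\tfrac14\sum_bp_b\norm{Hv_b}^2\le\xi^2+\xi+\tfrac12+\log|\mathcal G|.
\]
Let $\tilde v_b$ be the residual of $v_b$ on $X_{\hat S}$. By \eqref{eq:rss}, $\ip{\tilde d}{v_b}^2\le Kk\log J\,\norm{\tilde v_b}^2$. It follows that $\norm{Hv_b}^2=\norm{\tilde v_b}^2-\ip{\tilde d}{v_b}^2/\norm{\tilde d}^2\ge\norm{\tilde v_b}^2/2$. Jensen's inequality now shows that $Y=[-\log\{n^{-1/2}\pi(\alpha\mid D)\}]_+$ satisfies
\[
Y\lesssim1+\frac{\ip{\tilde d}\varepsilon^2}{\norm{\tilde d}^2}+\frac{k\log J}n\sum_bp_b\norm{Hv_b}^2\quad\text{on }\mathcal A.
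\]
Off $\mathcal A$, $Y=\log(2\sqrt n)$. Hence $\E Y^2\lesssim1$. Finally, $\log(1+e^{Y-L})\le\log2+Y^2/L$, so $\res(\pi)\le e^Ln^{-1/2}$ for a large universal $L$. \qed

\section{Proof of Theorem \ref{thm:res}}

\subsection{Auxiliary results}

The first lemma is a second moment calculation of the kind used in sparse detection \citep{ITV}. The second uses the rotation argument of \citet{KO}.

\begin{lem}\label{lem:chi}
Let $\theta$ be a uniformly random signed permutation of a fixed $k$-sparse vector of norm at most one. Let $\sigma\ge1$ and $W\sim\N(0,I)$, with $\theta$, $W$, $X$ independent. The $\chi^2$ divergence of the law of $(X,X\theta+\sigma W)$ from that of $(X,\sqrt{\sigma^2+\norm\theta^2}\,W)$ is at most
\[
\exp\big[(k^2/J)\{\cosh(3n\norm\theta_\infty^2)-1\}\big]-1.
\]
\end{lem}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta$, and $q=\ip\theta{\theta'}/(\sigma^2+\norm\theta^2)$. By Mehler's expansion, the likelihood ratios for one observation under $\theta$ and $\theta'$ have inner product $\sum_{i\ge0}q^i$. So $1+\chi^2=\E(1-q)^{-n}$. The variable $q$ is symmetric and $|q|\le1/2$. With $z=\operatorname{artanh}q$,
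\[
\tfrac12\{(1-q)^{-n}+(1+q)^{-n}\}=\cosh^n(z)\cosh(nz)\le\cosh(2nz)\le\cosh(3nq).
\]
Averaging over the signs gives $1+\chi^2\le\E\cosh^H(3n\norm\theta_\infty^2)$, where $H$ is the size of the overlap of the two supports. The hypergeometric law is dominated by the binomial in convex order \citep[Theorem 4]{Hoeffding}. Hence $\E x^H\le\exp\{k^2(x-1)/J\}$ for $x\ge1$.
\end{proof}

\begin{lem}\label{lem:iso}
Let $Z,Z'$ be jointly Gaussian $\N(0,I)$ vectors with cross-covariance $\cos(\vartheta)I$, where $0<\vartheta\le\pi/2$. If $P(Z\in B)\in[1/16,15/16]$, then $P\{\I_B(Z)\ne\I_B(Z')\}\ge\vartheta/27$.
\end{lem}

\begin{proof}
By the Hermite expansion, this probability is non-decreasing in $\vartheta$. Let $N=\lceil\pi/(2\vartheta)\rceil\le\pi/\vartheta$. Rotate $Z$ into an independent copy in $N$ equal steps. A union bound shows that the probability is at least $2P(Z\in B)P(Z\notin B)/N\ge\vartheta/27$.
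\end{proof}

\subsection{Proof of the theorem}

The upper bound is Proposition~\ref{prop:blind}. For the lower bound, let $\delta=c_0\rho$ with $c_0=10^{-5}$.

\emph{Step 1: the mixtures.} Let $m=\lfloor k/2\rfloor\ge k/3$. Draw $(w,\tilde w)$ uniformly among pairs of vectors with disjoint supports of size $m$ and non-zero entries $\pm m^{-1/2}$. For $|\alpha|\le\delta$, let $P_\alpha$ be the law of the data when
\[
\beta=-2\alpha w+\sqrt{2\delta^2-2\alpha^2}\,\tilde w.
\]
This is a mixture over $\Theta$. Under $P_\alpha$, for $|a|\le\delta$,
\[
r_a=X\theta+\varepsilon+(\alpha-a)\eta,\qquad\theta=-(\alpha+a)w+\sqrt{2\delta^2-2\alpha^2}\,\tilde w.
\]
Each entry of $r_a$ has variance $v_a=1+2\delta^2+2a^2$, whatever the value of $\alpha$.

Put $x=n\rho^2/k\le\log(1+J/(nk))$ and $c_1=36c_0^2$, so that $3n\norm\theta_\infty^2\le c_1x$. We have
\[
\cosh(c_1x)-1\le c_1^2x(e^x-1)/2\le c_1^2\rho^2J/(2k^2).
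\]
So the divergence in Lemma~\ref{lem:chi} is at most $c_1^2\rho^2$. Consequently, given $X$, the total variation distance from $r_a$ to $\N(0,v_aI)$ has expectation at most $18c_0\delta$. The same holds for the distance from $X\theta+\varepsilon$ to $\N(0,(1+\norm\theta^2)I)$.

\emph{Step 2: level crossings.} Fix $a\in[-\delta,-\delta/2]$ and $a'\in[\delta/2,\delta]$. Put $F=\log M(a,r_a,X)$ and $G=\log M(a',r_{a'},X)$. We may assume $\res(\pi)<\infty$. Then $F$ and $G$ are almost surely finite, because all the data laws are mutually absolutely continuous.

Under $P_a$, write $r_{a'}=Z_0+(a-a')\eta$ with $Z_0=X\theta+\varepsilon$. Consider four of the distances from Step 1: those for $r_a$ and $Z_0$ under $P_a$, and those for $r_a$ and $r_{a'}$ under $P_{a'}$. Call $X$ good if their sum is at most $\kappa=\delta/135$. By Markov's inequality, $X$ is good with probability at least $3/4$. Condition on a good $X$, and define
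\[
f(u)=P_a(G\le u<F),\quad e(u)=P_a(F\le u<G),\quad e'(u)=P_{a'}(G\le u<F).
\]
The distance for $Z_0$ bounds that for $r_{a'}$ under $P_a$. Therefore
\begin{equation}\label{eq:flow}
f(u)-e(u)=P_a(F>u)-P_a(G>u)\le P_{a'}(F>u)-P_{a'}(G>u)+\kappa\le e'(u)+\kappa.
\end{equation}
Let $\mathcal U$ be the interval of levels $u$ with $P_a(G\le u)\ge1/4$ and $P_a(F>u)\ge1/4$. We claim that
\begin{equation}\label{eq:cross}
f(u)+e(u)\ge2\kappa\quad\text{for }u\in\mathcal U.
\end{equation}
If $P_a(G>u)<1/8$, then $f(u)\ge1/8$ and we are done. Otherwise $P_a(G>u)\in[1/8,3/4]$. Let $\tilde G$ be $G$ recomputed with an independent copy of $\eta$. Under $P_a$ the residual $r_a$ does not involve $\eta$, so $(F,\tilde G)$ has the law of $(F,G)$. Hence
\[
2\{f(u)+e(u)\}\ge P_a\{\I(G>u)\ne\I(\tilde G>u)\}.
\]
Replacing $Z_0$ by its Gaussian approximation changes probabilities by at most $\kappa$. It turns the two copies of $r_{a'}$ into a Gaussian pair with $1-\cos\vartheta=(a-a')^2/v_{a'}$, so $\vartheta\ge\delta$. By Lemma~\ref{lem:iso}, the right side is at least $\delta/27-\kappa=4\kappa$. This proves \eqref{eq:cross}.

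Together, \eqref{eq:flow} and \eqref{eq:cross} give $f\le3(e+e')$ on $\mathcal U$. With $P_a$-probability at least $1/2$, $G$ is at least its lower quartile and $F$ is at most its upper quartile, and then the interval $(G,F)$ lies in $\mathcal U$. Thus $\int_{\mathcal U}f\ge t\{P_a(F-G\ge t)-1/2\}$ for every $t>0$. Integrating $e+e'$ over all levels, and then averaging over $X$, we obtain the unconditional inequality
\begin{equation}\label{eq:key}
3\{\E_a(G-F)_++\E_{a'}(F-G)_+\}\ge t\{P_a(F-G\ge t)-5/8\}.
\end{equation}

\emph{Step 3: conclusion.} Suppose that $\res(\pi)<h\le\delta$. Average \eqref{eq:key} over $a$ and $a'$, independent and uniform on their intervals. The law $P_a$ does not depend on $a'$, so the average of $\E_a\pi(a'\mid D)$ is at most $2/\delta$. Since $F-G=\log\{\pi(a\mid D)/\pi(a'\mid D)\}$,
\[
(G-F)_+\le h\,\pi(a'\mid D)+\log\big(1+1/\{h\,\pi(a\mid D)\}\big).
\]
So the average of $\E_a(G-F)_+$ is at most $3$, and likewise that of $\E_{a'}(F-G)_+$. By Markov's inequality, on average,
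\begin{align*}
P_a(F-G<t)&\le P_a\{h\pi(a\mid D)<e^{-16}\}+P_a\{h\pi(a'\mid D)>e^{-16-t}\}\\
&\le1/16+2e^{16+t}h/\delta.
\end{align*}
With $t=72$, \eqref{eq:key} becomes $1/4\ge5/16-2e^{88}h/\delta$. Hence $h\ge e^{-88}\delta/32$. \qed

\section{Proof of Theorem \ref{thm:sets}}

\subsection{Comparison with an unobserved confounder}

Take $k$ disjoint blocks of $b=\lfloor J/k\rfloor$ covariates. Let $u\in\R^J$ have one entry $\pm k^{-1/2}$ in each block, with independent uniform positions and signs, and zeros elsewhere. Let $Z,W\sim\N(0,I_n)$, with $Z,W,u,X$ independent. For $\gamma\in(0,1)$, put $q=1/(1-\gamma^2)$, let $\sigma>0$ satisfy $q\sigma^2\le3/4$, and define
\begin{equation}\label{eq:pair}
Z'=\gamma Z+\sigma Xu+\sqrt{1-\gamma^2-\sigma^2}\,W,\qquad Z^*=\gamma Z+\sqrt{1-\gamma^2}\,W.
\end{equation}

\begin{lem}\label{lem:compare}
There is a universal $C_0$ with the following property. Suppose that $\lambda=n\sigma^2/k\ge1$, $0<\epsilon\le1$ and $J\ge nk(e^\lambda/\epsilon)^{C_0}$. Then there is $\mathcal E(X)$ with $\E\,\mathcal E(X)\le\epsilon$ such that, for all $X$ and all bounded measurable maps $f,g$ from $\R^n$ to a Euclidean space of any dimension,
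\[
\big|\E\{\ip{f(Z')}{g(Z)}\mid X\}-\E\ip{f(Z^*)}{g(Z)}\big|\le\mathcal E(X)\,\sup\norm f\,\sup\norm g.
\]
\end{lem}

We use two classical results. Write $\zeta=c+i\xi$, with $c,\xi$ independent $\N(0,I_n/2)$, and let $z\cdot\zeta=\sum_lz_l\zeta_l$, without conjugation.

The first is the isometry of \citet{Bargmann}. If $\mathcal Sh(\zeta)=\E_Z\{h(Z)e^{Z\cdot\zeta-\zeta\cdot\zeta/2}\}$, then $\E\norm{\mathcal Sh(\zeta)}^2=\E\norm{h(Z)}^2$.

The second is the sharp Hausdorff--Young inequality \citep{Beckner}. For $p\ge2$ with conjugate exponent $p'$, the norm of the Fourier transform from $L^{p'}(\R^n)$ to $L^p(\R^n)$ is attained by Gaussian densities. The norm is the same for vector-valued functions, as one sees by pairing with a complex Gaussian vector and applying Minkowski's inequality. Using this inequality to bound transforms like $\mathcal S$ goes back to \citet{Lieb}.

\begin{proof}
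\emph{Step 1: reduction to a multiplier.} Assume $\norm f,\norm g\le1$, and fix $X$. Let $h'$ and $h^*$ be the densities, with respect to $\N(0,I)$, of the vector measures $\E\{g(Z);Z'\in\cdot\}$ and $\E\{g(Z);Z^*\in\cdot\}$. They are square integrable, since $Z^*$ is standard normal and $Z'$ is a finite mixture of Gaussians with variance below one. By independence,
\[
\mathcal Sh^*(\zeta)=\mathcal Sg(\gamma\zeta),\qquad\mathcal Sh'(\zeta)=\mathcal Sg(\gamma\zeta)\{1+U(\zeta)\},
\]
where $1+U(\zeta)=\E_u\exp(\sigma Xu\cdot\zeta-\sigma^2\zeta\cdot\zeta/2)$. By Cauchy--Schwarz and the isometry, the square of the difference in the lemma is at most $\E_\zeta\{\norm{\mathcal Sg(\gamma\zeta)}^2|U(\zeta)|^2\}$.

A Gaussian change of measure gives
\[
\mathcal Sg(\gamma\zeta)=e^{\gamma^2\norm\xi^2/2}\int g(z+\gamma c)\,\psi(z)\,e^{i\gamma z\cdot\xi}\,dz,
\]
where $\psi$ is the $\N(0,I)$ density. Raise the norm to the power $2/\gamma^2$. The prefactor then cancels the exponential in the density of $\xi$, leaving the $L^{2/\gamma^2}$ norm of a Fourier transform. Since $\norm{g\psi}\le\psi$ pointwise, Beckner's theorem shows that this norm is no larger than for $g\equiv1$. That is, $\E_\xi\norm{\mathcal Sg(\gamma\zeta)}^{2/\gamma^2}\le1$ for every $c$. By H\"older's inequality in $\xi$, we may take
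\[
\mathcal E(X)^2=\E_c\big(\E_\xi|U|^{2q}\big)^{1/q}.
\]
It remains to prove $[U]\le\epsilon$, for the mixed norm $[V]=\{\E_{X,c}(\E_\xi|V|^{2q})^{1/q}\}^{1/2}$. With $s=\sigma/\sqrt k$,
\[
1+U=\prod_{l=1}^kA_l,\qquad A_l=\frac1b\sum_{j\in\text{block }l}T_j,\qquad T_j=\cosh(s\,x_j\cdot\zeta)\,e^{-s^2\zeta\cdot\zeta/2}.
\]
Given $\zeta$, the $T_j$ are i.i.d.\ with mean one. Define $R$ by $\sigma^2R=80n\sigma^2+8\log(4/\epsilon)$.

\emph{Step 2: the region $\norm\zeta^2>R$.} Since $|\cosh(x+iy)|\le\cosh x$, we have $|U|\le e^{\sigma^2\norm\xi^2/2}(1+\prod_l\bar A_l)$, where $\bar A_l$ is $A_l$ evaluated at $\xi=0$. Also $\E_X\bar A_l^2\le e^{s^2\norm c^2}$. Bound the indicator of the region by $\exp\{\sigma^2(\norm\zeta^2-R)/8\}$. Using $q\sigma^2\le3/4$, and $(1-x)^{-1}\le e^{16x}$ for $0\le x\le15/16$, we get
\begin{align*}
[U\,\I(\norm\zeta^2>R)]^2&\le4e^{-\sigma^2R/4}\,\E e^{5\sigma^2\norm c^2/4}\,\big(\E e^{5q\sigma^2\norm\xi^2/4}\big)^{1/q}\\
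&\le4e^{20n\sigma^2-\sigma^2R/4}=\epsilon^2/4.
\end{align*}

\emph{Step 3: the region $\norm\zeta^2\le R$.} Here $|T_j|\le V_j=e^{s^2R/2}\cosh(s\,x_j\cdot c)$. The envelope $V_j$ does not involve $\xi$, and $(\E_XV_j^4)^{1/4}\le\Gamma=e^{3s^2R}$. Put $p=2q$, $z_0=18/\epsilon$ and $B=2kz_0\Gamma^2$. We have $pk\le2n$ and $s^2R\le80\lambda+8\log(4/\epsilon)$. So, for $C_0$ large enough, the hypothesis on $J$ implies
\begin{equation}\label{eq:block}
16\,pk\,z_0^2\Gamma^2\le b.
\end{equation}
Write $A_l=1+Y_l+Y_l'$, where $Y_l$ is the block average of the variables $T_j\I(V_j\le B)$, centered given $\zeta$. Then $|Y_l'|\le\bar Y_l$, where $\bar Y_l$ is the block average of $V_j\I(V_j>B)$ plus its mean given $c$. The variable $\bar Y_l$ does not involve $\xi$, and
\begin{equation}\label{eq:heavy}
z_0(\E_X\bar Y_l^2)^{1/2}\le2z_0\Gamma^2/B=1/k.
\end{equation}

For complex $y$, Taylor's theorem gives $|1+y|^p\le1+p\Re y+p^2|y|^2e^{p|y|}/2$. Since $x^2e^x/2\le\cosh(2x)-1$ for $x\ge0$, and $\cosh$ is convex,
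\[
|1+y|^p\le p\Re y+\tfrac12\cosh(4p\Re y)+\tfrac12\cosh(4p\Im y).
\]
Take $y=zY_l$ with $z$ complex and $|z|=z_0$. By \eqref{eq:block}, $4pzY_l$ is a sum of $b$ independent centered terms of modulus at most $8pz_0B/b\le1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ then gives
\begin{equation}\label{eq:light}
\E_X|1+zY_l|^p\le\exp(16p^2z_0^2\Gamma^2/b)\le e^{p/k}.
\end{equation}

Consider the polynomial $\mathcal P(z)=\I(\norm\zeta^2\le R)\prod_l(1+zY_l+zY_l')$. For $|z|=z_0$,
\[
|\mathcal P(z)|\le\I(\norm\zeta^2\le R)\sum_{S\subset\{1,\dots,k\}}\ \prod_{l\in S}z_0\bar Y_l\ \prod_{l\notin S}|1+zY_l|.
\]
In each term, the first product comes out of the $\xi$-integral, and given $c$ it is independent of the remaining blocks. By \eqref{eq:heavy}, Jensen's inequality and \eqref{eq:light}, the term has mixed norm at most $e\,k^{-|S|}$. Hence $[\mathcal P(z)]\le e^2$ on the circle $|z|=z_0$. The maximum principle, applied to the Banach space valued polynomial $\{\mathcal P(z)-\mathcal P(0)\}/z$, gives
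\[
[U\,\I(\norm\zeta^2\le R)]=[\mathcal P(1)-\mathcal P(0)]\le(e^2+1)/z_0\le\epsilon/2.
\]
Together with Step 2, this proves $[U]\le\epsilon$.
\end{proof}

\subsection{Short lists of thresholds}

The next lemma concerns only the exchangeable Gaussian pair $(Z,Z^*)$. Its recursion on the depth of a dyadic tree is adapted from differentially private algorithms for finding an interior point \citep{BNS,BNSV}.

\begin{lem}\label{lem:lists}
For each $\nu\ge0$ and $\kappa\in(0,1)$ there is a constant $C_{\nu,\kappa}$, free of $n$ and $\gamma$, with the following property. For every $N$ and every measurable $h:\R^n\to\{0,\dots,N-1\}$, there are measurable lists $\Lambda(z)\subset\{0,\dots,N-1\}$ with $|\Lambda(z)|\le C_{\nu,\kappa}L_\nu(N)$ such that, with probability at least $1-\kappa$, the set $\Lambda(Z)\cap\Lambda(Z^*)$ meets the closed interval between $h(Z)$ and $h(Z^*)$.
\end{lem}

\begin{proof}
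For $\nu=0$, list all the values. For the induction step, let $\kappa_0=\kappa/7$ and $m=\lceil\log_2N\rceil$. Consider the dyadic subintervals of $\{0,\dots,2^m-1\}$, at depths $0,\dots,m$. Let $B_i(z)$ be the one at depth $i$ that contains $h(z)$. Define
\[
\Psi_B(z)=P\{h(Z^*)\in B\mid Z=z\},\qquad\ell(z)=\max\big\{i:\E\{\Psi_{B_i(z)}(Z^*)\mid Z=z\}\ge\kappa_0^2\big\}.
\]
We need two facts. By exchangeability, they also hold with $Z$ and $Z^*$ swapped.

(a) \emph{There is $\kappa_1>0$, depending only on $\kappa_0$, such that $\Psi_B(Z^*)\ge\kappa_1$ for $B=B_{\ell(Z)}(Z)$, except with probability $\kappa_0$.} Condition on $Z$, which fixes $B$. The claim is trivial if $\Psi_B\equiv1$. Otherwise, with $\Phi$ the normal distribution function, the Neyman--Pearson lemma shows that $\Phi^{-1}\circ\Psi_B$ is $\gamma/\sqrt{1-\gamma^2}$-Lipschitz. So $Y=\Phi^{-1}(\Psi_B(Z^*))$ is a $1$-Lipschitz function of $W$, and $\E\Phi(Y)\ge\kappa_0^2$. By Gaussian concentration, the median of $Y$, and then its $\kappa_0$-quantile, are bounded below in terms of $\kappa_0$ alone.

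(b) \emph{The probability that $\ell(Z)<m$ and $h(Z^*)\in B_{\ell(Z)+1}(Z)$ is at most $2\kappa_0$.} Let $B=B_{\ell(Z)+1}(Z)$. By the definition of $\ell$ and Markov's inequality, $\Psi_B(Z^*)>\kappa_0$ has probability at most $\kappa_0$. On the rest of the event, $B$ is one of the nested intervals $B_i(Z^*)$, it satisfies $\Psi_B(Z^*)\le\kappa_0$, and it contains $h(Z)$. The largest interval with the first two properties is determined by $Z^*$. It contains $h(Z)$ with conditional probability at most $\kappa_0$.

Apply the induction hypothesis to $\ell$, with error $\kappa_0$. This gives lists of depths $\Lambda'(z)$, of size at most $C_{\nu,\kappa_0}L_\nu(m+1)\le4C_{\nu,\kappa_0}L_{\nu+1}(N)$. For each $i\in\Lambda'(z)$, select $B_i(z)$ and every interval $B$ at depth $i$ with $\Psi_B(z)\ge\kappa_1$. Let $\Lambda(z)$ consist of the endpoints of the selected intervals and of their two halves, discarding values above $N-1$. Then $|\Lambda(z)|\le4(1+1/\kappa_1)|\Lambda'(z)|$.

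With probability at least $1-7\kappa_0$, the exceptional events in (a) and (b) do not occur in either order, and some $i\in\Lambda'(Z)\cap\Lambda'(Z^*)$ lies between $\ell(Z)$ and $\ell(Z^*)$. Say $\ell(Z)\le i\le\ell(Z^*)$, and let $B=B_i(Z^*)$. It contains $B_{\ell(Z^*)}(Z^*)$, so by (a) it is selected at both $Z$ and $Z^*$. If $h(Z)\notin B$, or if $i=m$, an endpoint of $B$ lies between $h(Z)$ and $h(Z^*)$. Otherwise, by (b), the two values lie in different halves of $B$, and an endpoint of a half lies between them.
\end{proof}

\subsection{No ordering separates the pair}

\begin{lem}\label{lem:order}
Let $\omega=L_\nu(n)$. There is $C_\nu$ such that, if $\lambda=n\sigma^2/k\ge1$ and $J\ge C_\nu\,\omega\,nk\,e^{C_0\lambda}$, then every measurable real function $H$ satisfies
\[
P\{H(Z,X)\ge H(Z',X)\}\ge2/5.
\]
\end{lem}

\begin{proof}
Fix $X$. Order $\R^n$ by $H$, breaking ties by the first coordinate. Cut this order into $N=2^{\lceil40q\rceil}$ consecutive classes of equal Gaussian measure, and let $h(z)$ be the class of $z$. Then $h(z)>h(z')$ implies $H(z,X)\ge H(z',X)$.

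Gaussian hypercontractivity \citep{Nelson} gives $P(Z\in B,Z^*\in B)\le P(Z\in B)^{2/(1+\gamma)}$ for every measurable $B$. So $P\{h(Z)=h(Z^*)\}\le N^{-1/(4q)}\le2^{-10}$. By exchangeability, $P\{h(Z)>h(Z^*)\}\ge0.49$.

Apply Lemma~\ref{lem:lists} with $\nu+3$ and $\kappa=0.01$. Since $q\le1/\sigma^2\le n$, the lists have size at most $K=C'_\nu L_{\nu+2}(n)$. Enlarge $\Lambda(z)$ by adding $t+1$ for each $t\in\Lambda(z)$. Let $\Lambda_-(z)$ be the elements of the enlarged list that are at most $h(z)$, and $\Lambda_+(z)$ the others. If $\Lambda_-(z)$ meets $\Lambda_+(z')$, then $h(z)>h(z')$. Conversely, $\Lambda_-(Z)$ meets $\Lambda_+(Z^*)$ with probability at least $0.48$.

By inclusion--exclusion,
\[
\I\{\Lambda_-(z)\cap\Lambda_+(z')\ne\emptyset\}=\sum_{S\ne\emptyset}(-1)^{|S|+1}\,\I\{S\subset\Lambda_+(z')\}\,\I\{S\subset\Lambda_-(z)\}.
\]
This has the form $\ip{f(z')}{g(z)}$ with $\norm f,\norm g\le2^K$. Use Lemma~\ref{lem:compare} with $\epsilon=4^{-K}/100$, which is allowed because $\epsilon^{-C_0}\le C_\nu\omega$ for a suitable $C_\nu$. We obtain
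\[
P\{H(Z,X)\ge H(Z',X)\mid X\}\ge0.48-4^K\mathcal E(X).
\]
The right side has expectation at least $0.47$.
\end{proof}

\subsection{Proof of the theorem}

Take $m=1$ for part (i) and $m=2$ for part (ii), and write $M_a=M(a,r_a,X)$. We shall find $\delta\ge c_\nu\rho(J/\omega)$ and mixtures $P_\pm$ over $\Theta$, with $\alpha=\pm m\delta$, such that
\begin{equation}\label{eq:rank}
P_+(M_\delta\le M_{-\delta})+P_-(M_{-\delta}\le M_\delta)\ge2/5.
\end{equation}
This suffices. One of the two events then has probability at least $1/5$ at some point of $\Theta$, say the first. If $m=1$, on that event every upper level set that contains $\alpha=\delta$ also contains $-\delta$. If $m=2$, concavity and a unique maximizer $\hat\alpha>\delta$ would imply $M_\delta>M_{-\delta}$, so on that event $\hat\alpha\le\delta=\alpha-\delta$.

Let $\delta_0=c\rho(J/\omega)$, where $c\le1/10$ depends only on $\nu$ and is chosen below. If $n\delta_0^2<1$, take $\delta=1/(10\sqrt n)$ and $\beta=w=0$. The Kullback--Leibler divergence between $P_+$ and $P_-$ is $2nm^2\delta^2\le0.08$, and \eqref{eq:rank} follows from Pinsker's inequality.

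Otherwise take $\delta=\delta_0$, and put
\[
v=1+(m+1)^2\delta^2,\qquad\gamma=\frac{1+(m^2-1)\delta^2}v,\qquad\sigma^2=\frac{4m\delta^2}v.
\]
Then $\gamma\ge0.94$, $\delta^2\le\sigma^2\le8\delta^2$, and $q\sigma^2=2m/\{(m+1)(1+\gamma)\}\le3/4$. Let $k'=\min\{k,\lfloor n\sigma^2\rfloor\}\ge1$, and draw $u$ as in \eqref{eq:pair} with $k'$ blocks. Define $P_\pm$ by
\[
\alpha=\pm m\delta,\qquad w=\sqrt m\,u,\qquad\beta=\mp(m+1)\delta\,w.
\]
Under $P_+$,
\[
r_{-\delta}=\varepsilon+(m+1)\delta\eta,\qquad r_\delta=\varepsilon+(m-1)\delta\eta-2\delta Xw.
\]
So, given $X$, the pair $(r_{-\delta},r_\delta)/\sqrt v$ has the law of $(Z,Z')$ in \eqref{eq:pair}. By the symmetry of $\eta$ and $u$, the same is true of $(r_\delta,r_{-\delta})/\sqrt v$ under $P_-$.

Let $F(z)=M(\delta,\sqrt v\,z,X)$, $G(z)=M(-\delta,\sqrt v\,z,X)$ and $H=\max(F,G)$. If both $F(Z')>G(Z)$ and $G(Z')>F(Z)$, then $H(Z')>H(Z)$. Hence the left side of \eqref{eq:rank} is at least $P\{H(Z)\ge H(Z')\}$.

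It remains to check the hypotheses of Lemma~\ref{lem:order} with $k'$ in place of $k$. Clearly $\lambda=n\sigma^2/k'\ge1$. With $J_0=J/(n\omega)$, we need $C_\nu k'e^{C_0\lambda}\le J_0$, and we know that $n\sigma^2\le8c^2k\log(1+J_0/k)$. If $n\sigma^2\le k$, then $\lambda\le2$ and $k'\le8c^2J_0$. If $n\sigma^2>k$, then $k'=k$, $\log(1+J_0/k)>1/(8c^2)$ and $e^{C_0\lambda}\le(1+J_0/k)^{8C_0c^2}$. In both cases the requirement holds once $c$ is small enough. This proves \eqref{eq:rank}. \qed

\begin{thebibliography}{99}\small

\bibitem[Bargmann(1961)]{Bargmann} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214.

\bibitem[Beckner(1975)]{Beckner} Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. Math.} 102, 159--182.

\bibitem[Beimel et al.(2013)]{BNS} Beimel, A., Nissim, K. and Stemmer, U. (2013). Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{APPROX--RANDOM}.

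\bibitem[Belloni et al.(2014)]{Belloni} Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81, 608--650.

\bibitem[Bickel et al.(2009)]{BRT} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem[Bun et al.(2015)]{BNSV} Bun, M., Nissim, K., Stemmer, U. and Vadhan, S. (2015). Differentially private release and learning of threshold functions. \emph{FOCS}.

\bibitem[Celentano and Montanari(2019)]{CM} Celentano, M. and Montanari, A. (2019). Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

\bibitem[Collier et al.(2017)]{CCT} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.

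\bibitem[Dicker(2014)]{Dicker} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.

\bibitem[DiTraglia and Liu(2025)]{DL} DiTraglia, F. J. and Liu, L. (2025). Bayesian double machine learning for causal inference. arXiv:2508.12688.

\bibitem[Hahn et al.(2018)]{Hahn} Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Anal.} 13, 163--182.

\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Ingster et al.(2010)]{ITV} Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 1476--1526.

\bibitem[Kindler and O'Donnell(2012)]{KO} Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. \emph{IEEE Conference on Computational Complexity}.

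\bibitem[Lieb(1978)]{Lieb} Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.} 62, 35--41.

\bibitem[Linero(2021)]{Linero} Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

\bibitem[Nelson(1973)]{Nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\bibitem[Papaspiliopoulos et al.(2021)]{CIL} Papaspiliopoulos, O., Rossell, D. and Torrens-Dinar\`es, M. (2021). Inference for multiple treatment effects using confounder importance learning. arXiv:2110.00314.

\bibitem[Ritov(2025)]{Ritov} Ritov, Y. (2025). From Thomas Bayes to big data: on the feasibility of being a subjective Bayesian. arXiv:2508.01642.

\bibitem[Ritov et al.(2014)]{CODA} Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29, 619--639.

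\bibitem[Robins and Ritov(1997)]{RR} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

\bibitem[Wang et al.(2012)]{Wang} Wang, C., Parmigiani, G. and Dominici, F. (2012). Bayesian effect estimation accounting for adjustment uncertainty. \emph{Biometrics} 68, 661--671.

\bibitem[Yang(2017)]{Yang} Yang, D. (2017). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. arXiv:1704.02646.

\end{thebibliography}

\end{document}
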